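# Friendly Sharpness-Aware Minimization at Low Noise: The Adversary Takes a Newton Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Friendly Sharpness-Aware Minimization (F-SAM) subtracts an exponential moving average (EMA) from the minibatch gradient and normalizes the remainder, so that the weights are perturbed along gradient noise. We ask what the perturbation becomes when there is little noise to keep. Let $\gamma$ be the learning rate, $\lambda$ the EMA factor, $\rho$ the radius and $s$ the noise level. We prove that when $1-\lambda$ is small and $s\ll\gamma/(1-\lambda)\ll1$, the averaged perturbation tracks a trust-region Newton step, which on convex losses points downhill. The bound is non-asymptotic and dimension-free, and it needs no convexity. On strongly convex losses, learner and adversary then exchange roles. The perturbed point reaches the minimizer, while the weights stay at distance $\rho$ from it for $\Omega(1/((1-\lambda)(\gamma+s)))$ iterations. On quadratics the weights can settle near the worst point of that ball. Finally, an exact energy identity classifies all noiseless runs on quadratics with distinct eigenvalues, for every $\lambda$, and shows that the slowdown $1/(1-\lambda)$ is of the right order.

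## 1. Introduction

Sharpness-Aware Minimization (SAM) [2] trains a network with gradients taken at adversarially perturbed weights $w+\epsilon$, where $\epsilon$ is the minibatch gradient rescaled to length $\rho$. Li et al. [1] found experimentally that the useful part of this perturbation is its batch-specific noise. Their method, F-SAM, removes an EMA of past gradients before rescaling. They support it with a bound on the error of the EMA and with a convergence theorem for a radius that decays to zero.

However, a small EMA error need not have a small effect. The EMA lags behind the gradient, and normalization stretches whatever remains to the full radius. As batches grow, the noise shrinks and the lag does not. This raises a question that has no counterpart for SAM:

> *Where does the friendly adversary point when there is almost no noise to keep?*

First, we show that it points along a Newton step. The lag is approximately a Hessian–vector product, and normalizing it solves a linear problem over the gradients available in the $\rho$-ball. F-SAM therefore runs the Frank–Wolfe method in search of the *smallest* such gradient.

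Next, we follow the consequences. Once the minimizer is within reach, the adversary moves to it and reports a zero gradient, and the weights almost stop. Our contributions are the following.

- We identify the averaged perturbation at a fixed radius on nonconvex losses (Theorem 1).
- We prove the exchange of roles on strongly convex losses (Theorem 2). The distance $\rho$ is the largest that any perturbation rule can sustain, and the noise threshold is sharp in order (Proposition 1).
- On quadratics we locate the plateau (Theorem 3) and determine the long-run behavior for every EMA factor (Theorem 4).

## 2. Related Work

**SAM at a fixed radius.** Bartlett et al. [3] and Wen et al. [4] showed that full-batch SAM on a convex quadratic approaches a two-cycle of amplitude $O(\gamma)$. On strongly convex losses it reaches a neighborhood of the minimizer that shrinks with $\gamma$ [5, 6]. Stationarity floors proportional to $\rho$ occur for nonconvex losses [5] or large steps [7]. SAM can also stop where only the perturbed gradient vanishes [5, 8], but with full batches this requires nonconvexity. The F-SAM plateau occurs on strongly convex losses and survives as $\gamma\to0$.

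**Understanding F-SAM.** The convergence rate in [1] is the same for SAM and F-SAM, and the orthogonality lemma there assumes an unbiased EMA. Deng and Pang [9] discuss the low-noise regime with the EMA idealized as the exact gradient, so that the perturbation is normalized noise. We keep the lag and reach a different conclusion. We know of no earlier analysis of this effect.

**Minimum-norm gradients and friction.** Descent along the shortest vector in the convex hull of nearby gradients is due to Goldstein [10]. Frank–Wolfe iterations for minimum-norm points are classical [11, 12]. Subroutines of this kind are designed into nonsmooth methods [13, 14], and [15] makes the Frank–Wolfe viewpoint explicit. Our observation is that F-SAM already contains one. The limit equation is a dry friction law, related to those that Adly and Attouch [16] introduce deliberately. Our energy extends the potential of [3] to a recursion with memory.

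## 3. Preliminaries

**F-SAM.** We study Algorithm 1 of [1] on $\mathbb R^n$ with a fixed radius and with $\sigma=1$, the value used in its experiments. For $\lambda\in(0,1)$ put
$$\alpha=1-\lambda,\qquad \tau=\gamma/\alpha .$$
Let $g_t=\nabla L_{\mathcal B_t}(w_t)$ and $m_t=\lambda m_{t-1}+\alpha g_t$, with $m_{-1}=0$ unless stated otherwise. The direction $g_t-m_t$ equals $\lambda d_t$, where
$$d_t=g_t-m_{t-1},\qquad d_{t+1}=\lambda d_t+g_{t+1}-g_t. \tag{1}$$
Set $u_t=d_t/\|d_t\|$, or any unit vector if $d_t=0$. The update is
$$\epsilon_t=\rho u_t,\qquad z_t=w_t+\epsilon_t,\qquad a_t=\nabla L_{\mathcal B_t}(z_t),\qquad w_{t+1}=w_t-\gamma a_t. \tag{2}$$

**Assumptions.** All our results hold pathwise.

**Assumption 1 (Smoothness).** $L$ is twice differentiable, $\|\nabla^2L\|\le\beta$, and $\nabla^2L$ is $\nu$-Lipschitz in operator norm.

**Assumption 2 (Bounded noise).** $\|g_t-\nabla L(w_t)\|\le s$ and $\|a_t-\nabla L(z_t)\|\le s$ for all $t$.

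**Assumption 3 (Bounded gradient).** $\|\nabla L(w_t)\|+\beta\rho+s\le G$ for all $t$.

Assumption 2 is stronger than a variance bound, but it needs neither independence nor unbiasedness. Suppose $L$ is $\mu$-strongly convex with minimizer $w^*$ and $\gamma\le1/\beta$. The exact gradient step then contracts by $1-\gamma\mu$, so
$$\|w_t-w^*\|\le e^{-\gamma\mu t}\|w_0-w^*\|+(\beta\rho+s)/\mu. \tag{3}$$
In this case Assumption 3 is automatic, with $G$ uniform over $\gamma$, $\lambda$ and $s\le\beta\rho$.

We call $\alpha,\ \tau,\ s/\tau\to0$ the *low-noise limit*. Under the schedule $\alpha\asymp\gamma^{2/3}$ of [1, Theorem 1], it means $\gamma\to0$ and $s=o(\gamma^{1/3})$.

## 4. Analysis of the Friendly Perturbation

### 4.1. Effect of the EMA Lag

Define
$$\epsilon^*(w)\in\arg\min_{\|\epsilon\|\le\rho}\|\nabla L(w)+\nabla^2L(w)\epsilon\|,\qquad q(w)=\nabla L(w)+\nabla^2L(w)\epsilon^*(w).$$
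Here $\epsilon^*$ is the trust-region Newton, or Levenberg–Marquardt, step for the equation $\nabla L=0$ [17]. The residual $q$ is unique. If $H=\nabla^2L(w)$ is invertible, then
$$\epsilon^*(w)=-(H^2+\theta I)^{-1}H\,\nabla L(w)\quad\text{for some }\theta\ge0. \tag{4}$$
Individual perturbations may oscillate, so we average over the memory of the EMA:
$$\bar a_T=\alpha\sum_{t<T}\lambda^{T-1-t}a_t,\qquad \bar\epsilon_T=\alpha\sum_{t<T}\lambda^{T-1-t}\epsilon_t .$$

**Theorem 1.** *Under Assumptions 1–3, for every $T\ge1$,*
$$\|\bar a_T-q(w_T)\|^2+\|\nabla^2L(w_T)(\bar\epsilon_T-\epsilon^*(w_T))\|^2\le C\,\mathcal E_T,$$
*where $C$ is a universal constant and*
$$\mathcal E_T=\nu^2\rho^4+\alpha\beta^2\rho^2+\tau G^2(\nu\rho+\tau\beta^2)+\frac{\rho s}{\tau}+s^2+\lambda^{T-1}\Big(G^2+\frac{\alpha T\rho G}{\tau}\Big).$$

The proof is in Appendix A1. In the low-noise limit, with $\gamma T$ bounded away from zero, only $\nu^2\rho^4$ remains. Theorem 1 thus determines the averaged update up to $O(\nu\rho^2)$, and exactly on quadratics. When $H\succ0$, (4) gives $\langle\nabla L,\epsilon^*\rangle<0$ away from critical points. So a full-gradient component survives the subtraction, with the sign opposite to the one it has in SAM.

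### 4.2. Exchange of Roles

The next result locates the weights with no $O(\nu\rho^2)$ error, even on nonquadratic losses.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $L$ be $\mu$-strongly convex with $4\nu\beta\rho\le\mu^2$, and let $\|w_0-w^*\|\ge\rho$. The vector $m_{-1}$ is arbitrary. For each $\delta\in(0,1)$ there is $c>0$, depending only on $\delta,\mu,\beta,\rho,\|w_0-w^*\|,\|m_{-1}\|$, with the following property. If $\alpha,\tau,s\le c$ and*
$$T^*=\frac{c}{(1-\lambda)(\gamma+s)},$$
*then:*

*(a) $\|w_t-w^*\|\ge(1-\delta)\rho$ for all $t\le T^*$.*

*(b) For every integer $T\in[1/(c\gamma),\,T^*]$,*
$$\frac1T\sum_{t<T}\Big(\|w_t+\epsilon_t-w^*\|^2+\big|\,\|w_t-w^*\|^2-\rho^2\big|\Big)\le\delta\rho^2 .$$

The proof is in Appendix A2. Since $\gamma T^*=c/(\alpha+s/\tau)$, the plateau outlasts the usual time scale $1/\gamma$ by an unbounded factor in the low-noise limit. During the plateau the trained model is $w_t+\epsilon_t$, which the algorithm discards. Inequality (9) in the proof shows that no perturbation rule of radius $\rho$ can sustain a larger mean squared distance than $\rho^2$ in this limit.

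For comparison, convexity gives $\langle\nabla L(w_t),a_t\rangle\ge\|\nabla L(w_t)\|^2$ for full-batch SAM. For small $\gamma$ it therefore reaches distance $\rho/2$ in $O(1/\gamma)$ steps. Full-batch F-SAM with $\alpha\asymp\gamma^{2/3}$ needs $\Omega(\gamma^{-5/3})$ steps.

### 4.3. Effect of Gradient Noise

Noise of order $\tau$ can remove the plateau, so the condition $s\ll\tau$ is sharp in order.

**Proposition 1.** *Let $L(w)=w^2/2$ on $\mathbb R$ and $L_{\mathcal B_t}(w)=L(w)+(-1)^tsw$, with $\gamma\le1$ and $s>2\tau G$. Then $u_t=(-1)^t$ for all $t\ge1/\gamma$. From that time, $w_t$ converges at the linear rate $1-\gamma$ to a two-cycle of amplitude $\gamma(\rho+s)/(2-\gamma)$.*

The proof is in Appendix A3.

## 5. F-SAM on Quadratic Losses

In this section $L(w)=\frac12w^\top Hw$, where $H=\operatorname{diag}(h_1,\dots,h_n)$ and $h_1\ge\dots\ge h_n>0$. The radius is arbitrary.

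### 5.1. A Friction Perspective on the Plateau

Now $q(w)$ is the shortest gradient on the $\rho$-ball around $w$, which is Goldstein's direction [10]. By Moreau's decomposition, the equation $\dot W=-q(W)$ can be written as
$$0\in\dot W+\nabla L(W)+\partial\phi(\dot W),\qquad \phi(v)=\rho\|Hv\|.$$
This is gradient flow with dry friction, and the friction is strongest in the sharpest directions.

**Theorem 3.** *Let Assumption 2 hold and $\|w_0\|>\rho$. In the low-noise limit, $w_{\lfloor S/\gamma\rfloor}\to W(S)$ uniformly for $S$ in bounded intervals, where $\dot W=-q(W)$ and $W(0)=w_0$. The curve $W$ converges to a point $W_\infty$ of norm $\rho$. If the first coordinate satisfies $|w_{0,1}|\ge\rho$, then*
$$L(W_\infty)\ge(1-\zeta^{2/3})\max_{\|w\|\le\rho}L(w),\qquad \zeta=\frac{3}{\rho h_1}\sum_{i\ge2}h_i|w_{0,i}| .$$

The proof is in Appendix A4. When $h_1$ dominates, so that $\zeta$ is small, the exchange is nearly complete. The adversary minimizes the loss, and the learner almost maximizes it over the ball around the minimizer.

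### 5.2. Convergence Analysis

We now fix $\lambda$ and $\gamma$, and let $t\to\infty$.

**Theorem 4.** *Let $h_1>\dots>h_n>0$, $s=0$, $\lambda\in(0,1)$ and $\gamma h_1<2$. Put $c_j=\gamma\rho h_j/(2-\gamma h_j)$.*

*(a) For every $(w_0,m_{-1})$, exactly one of two things happens. Either the run **stalls**, meaning $w_t+\epsilon_t\to0$ and $\|w_t\|\to\rho$. Or it **cycles**, meaning $(-1)^tw_t$ converges to $c_je_j$ or to $-c_je_j$ for some $j$.*

*(b) If $n\ge2$ and $\gamma h_1<1$, the run cycles with $j=1$ for Lebesgue-almost every $(w_0,m_{-1})$.*

*(c) If $n=1$, $\gamma h_1<1$ and $m_{-1}=0$, the run stalls for all sufficiently large $|w_0|$.*

*(d) Let $\|w_0\|\ge\rho$, and let $\mathcal N$ count the iterates with $\rho/2\le\|w_t\|\le3\rho/4$. There are $c,C>0$, depending only on $H,\rho,\|w_0\|,\|m_{-1}\|$, such that $\mathcal N\le C/(\alpha\gamma)$ whenever $\alpha,\tau\le c$. If such a run cycles, then also $\mathcal N\ge c/(\alpha\gamma)$.*

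The proof is in Appendix A5. In dimension at least two, F-SAM generically ends in the same two-cycle as SAM [3]. On the way it spends $\Theta(1/((1-\lambda)\gamma))$ steps in a shell that SAM crosses in $O(1/\gamma)$ steps. In dimension one the exchange of roles can be permanent, for every EMA factor.

## 6. Conclusion

When the gradient noise falls below the lag of the EMA, the F-SAM adversary computes a trust-region Newton step and holds the weights at distance $\rho$ from the minimizer. Our results concern optimization with the plain gradient update, and they make no claim about generalization or about noise-dominated training. Theorem 4(b) treats $m_{-1}$ as part of the initial condition. We have not proved it on the slice $m_{-1}=0$.

---

# Supplementary Material

Constants $C$ may change from line to line. They have only the dependence allowed in the statement being proved. We often use $\gamma\le\tau$ and $\lambda^t\le1/(\alpha t)$.

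## A1. Proof of Theorem 1

Fix $T$ and write $g,H,q,\epsilon^*$ for the values of $\nabla L,\nabla^2L,q,\epsilon^*$ at $w_T$. For $t<T$ put $\ell=T-t$. Each step has length at most $\gamma G$, and $\|\bar a_t\|\le G$.

**Step 1: the lag is a Hessian–vector product.** For $0\le k<t$ let $\pi_k=\alpha\lambda^{t-1-k}+\lambda^t\mathbf 1_{k=0}$. For $t\ge1$ these weights sum to one. Under them, $t-k$ is a geometric variable of parameter $\alpha$ truncated at $t$, so $\sum_k\pi_k(t-k)^2\le2/\alpha^2$. We have
$$d_t=\lambda^tg_0+\sum_k\pi_k(g_t-g_k),\qquad \sum_k\pi_k(w_t-w_k)=-\tau\bar a_t .$$
The first identity is the definition of $d_t$. In the second, both sides solve $v_{t+1}=\lambda v_t-\gamma a_t$ with $v_0=0$.

Taylor's formula gives
$$\|g_t-g_k-\nabla^2L(w_t)(w_t-w_k)\|\le2s+\tfrac\nu2\gamma^2G^2(t-k)^2 .$$
Also $\|\nabla^2L(w_t)-H\|\le\nu\gamma G\ell$. Hence
$$\|d_t+\tau H\bar a_t\|\le\eta_t:=\lambda^tG+2s+\nu\tau^2G^2(1+\alpha\ell).$$
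Since $\langle u_t,d_t\rangle=\|d_t\|$, it follows that
$$\langle u_t,H\bar a_t\rangle\le-\|H\bar a_t\|+2\eta_t/\tau. \tag{5}$$

**Step 2: a Frank–Wolfe recursion.** The point $b_t=g+H\epsilon_t$ lies in the convex set $\{g+H\epsilon:\|\epsilon\|\le\rho\}$, whose shortest vector is $q$. So $\langle q,b_t-q\rangle\ge0$ and $\|b_t-q\|\le2\beta\rho$. By (5),
$$\langle\bar a_t,b_t-q\rangle=\langle H\bar a_t,\epsilon_t-\epsilon^*\rangle\le2\rho\eta_t/\tau .$$
Thus $P_t=\bar a_t-q$ satisfies $\langle P_t,b_t-q\rangle\le2\rho\eta_t/\tau$. Comparing both $a_t$ and $b_t$ with $\nabla L(w_T+\epsilon_t)$ gives
$$\|a_t-b_t\|\le\omega_t:=s+\beta\gamma G\ell+\nu\rho^2/2 .$$
Now $P_{t+1}=\lambda P_t+\alpha(a_t-q)$. Using $2\omega_t\|P_t\|\le\|P_t\|^2+\omega_t^2$, we get
$$\begin{aligned}\|P_{t+1}\|^2&\le\lambda^2\|P_t\|^2+\alpha\lambda\big(4\rho\eta_t/\tau+\|P_t\|^2+\omega_t^2\big)+\alpha^2\big(2\omega_t^2+8\beta^2\rho^2\big)\\&\le\lambda\|P_t\|^2+\alpha\big(4\rho\eta_t/\tau+2\omega_t^2+8\alpha\beta^2\rho^2\big).\end{aligned}$$

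**Step 3: summation.** We have $\|P_0\|=\|q\|\le G$ and
$$\sum_{t<T}\alpha\lambda^{\ell-1}\eta_t\le\alpha T\lambda^{T-1}G+2s+2\nu\tau^2G^2,\qquad \sum_{t<T}\alpha\lambda^{\ell-1}\omega_t^2\le3s^2+6\beta^2\tau^2G^2+\tfrac34\nu^2\rho^4 .$$
Unrolling the recursion gives $\|P_T\|^2\le C\mathcal E_T$. Finally,
$$H(\bar\epsilon_T-\epsilon^*)=P_T+\lambda^Tg-\sum_{t<T}\alpha\lambda^{\ell-1}(a_t-b_t).$$
By Cauchy–Schwarz, each term on the right has squared norm at most $C\mathcal E_T$. ∎

## A2. Proof of Theorem 2

Take $w^*=0$. We may assume $\lambda\ge1/2$, $\gamma\le1/\beta$ and $s\le\beta\rho/2$, so (3) bounds the iterates and $G$.

**Lemma A1.** *Under the hypotheses of Theorem 2, fix $0<\rho_1<\rho_2<\rho$. There is $c>0$, depending also on $\rho_1,\rho_2$, such that the following holds for $\alpha,\tau,s\le c$. If $T$ is the first time with $\|w_T\|\le\rho_1$, then at least $c/(\alpha(\gamma+s))$ earlier iterates satisfy $\rho_1<\|w_t\|\le\rho_2$.*

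*Proof.* Let $\hat d_t$ be (1) evaluated with exact gradients along the same trajectory:
$$\hat d_0=\nabla L(w_0)-m_{-1},\qquad \hat d_{t+1}=\lambda\hat d_t+\Delta_t,\qquad \Delta_t=\nabla L(w_{t+1})-\nabla L(w_t).$$
Then
$$\|\hat d_t-d_t\|\le2s,\qquad\|\Delta_t\|\le\gamma\beta G,\qquad\|\hat d_t\|\le\lambda^t\|\hat d_0\|+\tau\beta G. \tag{6}$$
Let $S$ be the least index with $\|w_t\|\le\rho_2$ for all $S\le t\le T$. Then $S\ge(\rho-\rho_2)/(\gamma G)$, so $\|\hat d_t\|\le C\tau$ for $t\ge S$. By minimality, $\|w_S\|\ge\rho_2-\gamma G$. Sum the identity $\Delta_t=\hat d_{t+1}-\hat d_t+\alpha\hat d_t$ and use strong convexity:
$$\mu(\rho_2-\rho_1-\gamma G)\le\|\nabla L(w_T)-\nabla L(w_S)\|\le C\tau+\alpha\sum_{t=S}^{T-1}\|\hat d_t\|. \tag{7}$$

To bound the sum, define $\Psi_t=\rho\|\hat d_t\|+\langle w_t,\hat d_t\rangle$. For $S\le t\le T$,
$$(\rho-\rho_2)\|\hat d_t\|\le\Psi_t\le2\rho\|\hat d_t\| .$$
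Suppose $S\le t<T$ and $\|\hat d_t\|\ge R(\gamma+s)$, with $R>2$ to be chosen. Then $\hat u_t=\hat d_t/\|\hat d_t\|$ satisfies $\|\hat u_t-u_t\|\le4/R$. Concavity of the square root gives
$$\|\hat d_{t+1}\|\le\lambda\|\hat d_t\|+\langle\hat u_t,\Delta_t\rangle+\frac{\|\Delta_t\|^2}{2\lambda\|\hat d_t\|}.$$
Since $|\langle w_{t+1}-w_t,\hat d_{t+1}\rangle|\le C\gamma\tau$, we obtain
$$\Psi_{t+1}\le\lambda\Psi_t+\langle z_t,\Delta_t\rangle+C\gamma(1/R+\tau). \tag{8}$$

Write $\Delta_t=-\gamma Aa_t$ and $\nabla L(z_t)=Bz_t$, where $A$ and $B$ are the mean Hessians on $[w_t,w_{t+1}]$ and $[0,z_t]$. As $\|z_t\|\le2\rho$, both lie within $\nu\rho$ of $\nabla^2L(0)$. So $\|A-B\|\le2\nu\rho\le\mu/2$, and
$$\langle Az_t,Bz_t\rangle\ge\|Az_t\|\big(\|Az_t\|-\tfrac\mu2\|z_t\|\big)\ge\tfrac12\mu^2\|z_t\|^2\ge\tfrac12\mu^2(\rho-\rho_2)^2 .$$
Hence $\langle z_t,\Delta_t\rangle\le-\frac\gamma2\mu^2(\rho-\rho_2)^2+C\gamma s$. For $R$ large and $\tau,s$ small, (8) gives $\Psi_{t+1}\le\lambda\Psi_t$.

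If instead $\|\hat d_t\|<R(\gamma+s)$, then $\Psi_{t+1}\le C(\gamma+s)$ by (6). By induction, $\Psi_t\le\lambda^{t-S}\Psi_S+C(\gamma+s)$ on $[S,T]$, and $\Psi_S\le C\tau$. Substituting into (7) gives
$$\mu(\rho_2-\rho_1)\le C\tau+C\alpha(\gamma+s)(T-S).$$
For small $\tau$ this is the required bound on $T-S$. ∎

Part (a) is the case $\rho_1=(1-\delta)\rho$, $\rho_2=(1-\delta/2)\rho$.

For (b), put $H_*=\nabla^2L(0)$ and $V(w)=\frac12w^\top H_*^{-1}w$. By (3), after at most $C/\gamma$ steps we have $\|w_t\|\le2\beta\rho/\mu$, and so $\nu\|w_t\|\le\mu/2$. We also have
$$\|H_*^{-1}\nabla L(z)-z\|\le\frac{\nu\|z\|^2}{2\mu},\qquad 2\langle w_t,z_t\rangle=\|z_t\|^2+D_t,\quad D_t:=\|w_t\|^2-\rho^2 .$$
For these $t$ it follows that $\langle H_*^{-1}w_t,\nabla L(z_t)\rangle\ge\frac14\|z_t\|^2+\frac12D_t$, and therefore
$$V(w_{t+1})\le V(w_t)-\tfrac\gamma4\big(\|z_t\|^2+2D_t\big)+C\gamma(\gamma+s).$$
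Sum over $t$, bounding each of the first $C/\gamma$ terms by a constant:
$$\frac1T\sum_{t<T}\big(\|z_t\|^2+2D_t\big)\le C\Big(\frac1{\gamma T}+\gamma+s\Big). \tag{9}$$
The only property of the perturbation used in (9) is $\|\epsilon_t\|=\rho$.

Part (a), applied with $\delta/12$, gives $D_t\ge-\delta\rho^2/6$ for $t\le T^*$. Hence $|D_t|\le2D_t+\delta\rho^2/2$. Decreasing $c$ makes the right side of (9) at most $\delta\rho^2/2$, which proves (b). ∎

## A3. Proof of Proposition 1

The bounds (6) apply with $\beta=1$. They give $|\hat d_t|\le2\tau G<s$ for $t\ge1/\gamma$. Moreover,
$$d_t-\hat d_t=(-1)^ts\Big(1+\alpha\sum_{j<t}(-\lambda)^j\Big),$$
and the bracket is at least one. So $u_t=(-1)^t$ and $w_{t+1}=(1-\gamma)w_t-(-1)^t\gamma(\rho+s)$. The difference $w_t-(-1)^t\gamma(\rho+s)/(2-\gamma)$ is then multiplied by $1-\gamma$ at each step. ∎

## A4. Proof of Theorem 3

We have $q(w)=(I-\Pi)(Hw)$, where $\Pi$ is the projection onto the ellipsoid $\{H\epsilon:\|\epsilon\|\le\rho\}$. Thus $q$ is $h_1$-Lipschitz.

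The sequence $x_t=w_t+\tau\bar a_t$ satisfies $x_0=w_0$, $\|x_t-w_t\|\le\tau G$ and $x_{t+1}=x_t-\gamma\bar a_t$. The errors $\|\bar a_t-q(x_t)\|$ are bounded. By Theorem 1 with $\nu=0$, they tend to zero uniformly on $\gamma t\ge S_0$ for each $S_0>0$. So $x_t$ is an Euler scheme whose accumulated error on bounded intervals vanishes, and Grönwall's inequality gives the limit.

The field $q$ vanishes exactly on the closed ball $\|w\|\le\rho$. By uniqueness of solutions, $W$ never enters this ball. So (4) holds along $W$ with $\theta>0$, and
$$\epsilon_i^*=-\frac{h_i^2W_i}{h_i^2+\theta},\qquad \dot W_i=-\frac{\theta h_iW_i}{h_i^2+\theta},\qquad h_i\dot W_i=\theta\epsilon_i^* .$$
Each coordinate moves monotonically toward zero without changing sign, so $W$ converges. The limit is a zero of $q$ and hence has norm $\rho$.

Let $Y=\rho^2-W_1^2$. Since $|\epsilon_1^*|\le|W_1|$ and $\|\epsilon^*\|=\rho$, we have $Y\le\sum_{i\ge2}(\epsilon_i^*)^2$. Whenever $Y>0$, this gives
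$$\theta\sqrt Y\le\sum_{i\ge2}h_i|\dot W_i|,\qquad \dot Y\le\frac{2\rho^2\theta}{h_1},\qquad\text{so}\qquad \frac{d}{dS}Y^{3/2}\le\frac{3\rho^2}{h_1}\sum_{i\ge2}h_i|\dot W_i| .$$
Integrate, using $Y(0)\le0$ and $\int|\dot W_i|\le|w_{0,i}|$. This yields $Y(\infty)\le\zeta^{2/3}\rho^2$. Hence $L(W_\infty)\ge\frac12h_1\rho^2(1-\zeta^{2/3})$. ∎

## A5. Proof of Theorem 4

Put $v_t=H^{-1}d_t$ and $r_t=\|d_t\|$, so that $Hv_t=r_tu_t$. Equations (1) and (2) become
$$w_{t+1}=w_t-\gamma H(w_t+\rho u_t),\qquad v_{t+1}=\lambda v_t+w_{t+1}-w_t. \tag{10}$$
On $\{v\ne0\}$ this defines a smooth odd map $F(w,v)$. The state $(w_0,v_0)$ is an invertible linear function of $(w_0,m_{-1})$.

**Lemma A2 (Energy identity).** *Let $\kappa=(1+\lambda)/2$, $y_t=w_t-\kappa v_t$, $p_t=v_t+v_{t+1}$, and*
$$E_t=\tau\,y_t^\top Hy_t+\tfrac\kappa2\,v_t^\top(2I-\gamma H)v_t-\gamma\rho\,r_t .$$
*Then*
$$E_t-E_{t+1}=\tfrac12p_t^\top(\alpha I+\lambda\gamma H)p_t+\tfrac12\gamma\rho\,r_{t+1}\|u_t+u_{t+1}\|^2. \tag{11}$$

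The last two terms of $E_t$ are a rescaling of the SAM potential in [3].

*Proof.* From the second equation in (10),
$$y_{t+1}-y_t=\tfrac\alpha2p_t,\qquad w_{t+1}-w_t=\kappa(v_{t+1}-v_t)+\tfrac\alpha2p_t,$$
$$w_t=\tfrac12(y_t+y_{t+1})+\tfrac\lambda2p_t-\tfrac\kappa2(v_{t+1}-v_t).$$
Substituting into the first equation gives
$$\tfrac\gamma2H(y_t+y_{t+1})+\tfrac\kappa2(2I-\gamma H)(v_{t+1}-v_t)+\tfrac12(\alpha I+\lambda\gamma H)p_t+\gamma\rho Hu_t=0 .$$
Take the inner product with $p_t=v_t+v_{t+1}=\frac2\alpha(y_{t+1}-y_t)$. The first two terms give the increments of the two quadratic forms in $E_t$. For the last term,
$$\langle u_t,Hp_t\rangle=r_t+r_{t+1}\langle u_t,u_{t+1}\rangle=r_t-r_{t+1}+\tfrac12r_{t+1}\|u_t+u_{t+1}\|^2 .$$
Collecting terms gives (11). ∎

**Proof of (a).** Since $\gamma h_1<2$, the energy is coercive in $(y,v)$. By (11), the orbit is bounded and $p_t\to0$.

Let $(w,v)$ be a limit point with $v\ne0$. By continuity and $p_t\to0$, its next two images have the form $(w',-v)$ and $(w'',v)$. The second equation in (10) gives $w'=w-2\kappa v$ and $w''=w$. Adding the two weight updates gives $H(w+w')=0$. So $w'=-w$, $w=\kappa v$, and
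$$(2I-\gamma H)w=\gamma\rho H^2w/\|Hw\| .$$
The function $h^2/(2-\gamma h)$ is strictly increasing on $(0,2/\gamma)$. Hence $w=\pm c_je_j$ for some $j$, and $\|Hv\|=r^{(j)}:=h_jc_j/\kappa$. These values are distinct.

As $|r_{t+1}-r_t|\le\|Hp_t\|\to0$, the limit points of $r_t$ form an interval. This interval lies in the finite set $\{0,r^{(1)},\dots,r^{(n)}\}$, so $r_t$ converges.

If the limit is $r^{(j)}$, the only limit points of the state are $\pm X_j$, where $X_j=(c_je_j,\,c_je_j/\kappa)$. Then $p_t\to0$ forces the signs to alternate, and the run cycles. If the limit is $0$, then (10) gives $w_{t+1}-w_t\to0$, so $w_t+\rho u_t\to0$ and the run stalls. The two outcomes exclude each other, because the steps tend to zero only in a stall.

**Proof of (b).** Write $r=\|Hv\|$ and $u=Hv/r$. Then
$$DF=\begin{pmatrix}I-\gamma H&-Q\\-\gamma H&\lambda I-Q\end{pmatrix},\qquad Q=\frac{\gamma\rho}rH(I-uu^\top)H .$$
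With $N=\lambda(I-\gamma H)H^{-2}\succ0$, block elimination gives
$$|\det DF|=(\det H)^2\,\Big|\det\Big(N-\frac{\gamma\rho}r(I-uu^\top)\Big)\Big| .$$
For fixed $u$, the last determinant is a polynomial of degree $n-1$ in $\gamma\rho/r$. Its coefficients are bounded uniformly in $u$, and its leading coefficient $(-1)^{n-1}u^\top Nu$ is bounded away from zero. This has two consequences.

- $F$ is a local diffeomorphism almost everywhere, so preimages of null sets are null. In particular, almost no orbit meets $\{v=0\}$.
- Since $n\ge2$, there is $r_*>0$ with $|\det DF|\ge4n$ whenever $0<r\le r_*$.

*Stalling is exceptional.* If $F(w,v)=(w',v')$, then $w=w'-v'+\lambda v$ and
$$(rN-\gamma\rho I)u=\xi:=H^{-1}v'+\gamma(w'-v').$$
For almost every $(w',v')$, all $\xi_i$ are nonzero. Then $\sum_i\xi_i^2/(rN_{ii}-\gamma\rho)^2=1$. This equation has at most $2n$ roots $r$, and each root determines the preimage.

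Let $Z$ be the set of states whose whole forward orbit lies in $\{0<r\le r_*,\ \|w\|\le2\rho\}$. It is a bounded Borel set with $F(Z)\subset Z$. The area formula gives
$$4n\operatorname{vol}(Z)\le\int_Z|\det DF|\le2n\operatorname{vol}(Z),$$
so $Z$ is null. Every stalling orbit that avoids $\{v=0\}$ enters $Z$. Hence the stalling initial states form a null set.

*Cycles with $j>1$ are exceptional.* The point $X_j$ is fixed by $-F$. On the plane of the first coordinates of $w$ and $v$, $DF(X_j)$ acts as
$$J=\begin{pmatrix}1-\gamma h_1&-b\\-\gamma h_1&\lambda-b\end{pmatrix},\qquad b=\frac{\gamma\rho h_1^2}{r^{(j)}}=\kappa(2-\gamma h_j)\frac{h_1^2}{h_j^2}.$$
Since $\det(I+J)=2\kappa(2-\gamma h_1)-2b<0$, the matrix $-DF(X_j)$ has a real eigenvalue larger than one.

We finish with the usual stable-set argument, as in [18]. Split $\mathbb R^{2n}$ into the spectral subspaces $U\ne\{0\}$ and $U'$ for moduli $>1$ and $\le1$. Choose $\eta>0$ and norms in which the derivative expands $U$ by at least $1+3\eta$ and stretches $U'$ by at most $1+\eta$. On a small ball around $X_j$, the nonlinear part of $-F$ is $\eta$-Lipschitz for the maximum of these norms.

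Suppose two orbits stay in this ball and their difference has a larger $U$-component than $U'$-component. This inequality persists, and the $U$-component grows by a factor of at least $1+2\eta$ per step, which is impossible. So the trapped points lie on a Lipschitz graph over $U'$, which is a null set. The same holds at $-X_j$. Taking preimages under all iterates of $F$ completes the proof of (b).

**Proof of (c).** By symmetry take $w_0>0$, and note that $v_0=w_0$. In the region $\Omega=\{w>\rho,\ v<0\}$ we have $u=-1$ and
$$w_{t+1}-\rho=(1-\gamma h_1)(w_t-\rho).$$
So $\Omega$ is invariant, and every orbit in it stalls.

Consider (10) with $\rho=0$ and initial state $(1,1)$, and denote its solution by $(\tilde w_t,\tilde v_t)$. Then $\tilde w_t=(1-\gamma h_1)^t>0$. Summing the second equation gives $\sum_t\tilde v_t=0$, so $\tilde v_k<0$ for some $k$. The true state at time $k$ equals $w_0(\tilde w_k,\tilde v_k)$ plus an error bounded independently of $w_0$. For large $w_0$ it lies in $\Omega$.

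**Proof of (d).** For small $\gamma$ we have $c_j<\rho/2$, so a cycling run reaches $\|w\|\le\rho/2$. The lower bound is then Lemma A1. For the upper bound we use the following claim.

*Claim.* There is $c_0>0$ such that, if $\alpha,\gamma\le c_0$ and $\rho/2\le\|w_t\|\le3\rho/4$, then
$$\sum_{k=t}^{t+7}r_{k+1}\|u_k+u_{k+1}\|^2\ge c_0\gamma .$$

Given the claim, (11) yields $E_t-E_{t+8}\ge c_0\rho\gamma^2/2$ at each visit to the shell. At $t=\lceil1/\gamma\rceil$, (3) and (6) give $E_t\le C\tau$. Also $E_t\ge-C\gamma^2$ for all $t$. Each step belongs to at most eight windows, so
$$\mathcal N\le\lceil1/\gamma\rceil+C\tau/\gamma^2\le C/(\alpha\gamma).$$

To prove the claim, suppose it fails. Shift time so that $t=0$, and put $R_k=r_k/\gamma$. There is then a sequence of runs starting in the shell with $\alpha,\gamma\to0$ and $R_{k+1}\|u_k+u_{k+1}\|^2\to0$ for $0\le k\le7$. By (10),
$$(\lambda R_k+R_{k+1})u_k=H^2(w_k+\rho u_k)+R_{k+1}(u_k+u_{k+1}).$$
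Taking the inner product with $u_k$ shows that $R_0,\dots,R_8$ stay bounded. Also $w_k-w_0\to0$. Passing to a subsequence, we obtain a point $w$ in the shell, unit vectors $u_k$ and numbers $R_k\ge0$ with
$$(R_k+R_{k+1})u_k=H^2(w+\rho u_k),\qquad R_{k+1}(u_k+u_{k+1})=0\qquad(0\le k\le7).$$

Since $\|w\|<\rho$, we have $R_k+R_{k+1}>0$. So for $1\le k\le6$, one of $u_{k-1},u_{k+1}$ equals $-u_k$. Both vectors $H^2(w\pm\rho u_k)$ are then parallel to $u_k$. Hence $u_k$ is an eigenvector of $H^2$ and is parallel to $w$. Write $u_k=\chi_kw/\|w\|$ with $\chi_k=\pm1$, and let $h^2$ be the eigenvalue. Then
$$R_k+R_{k+1}=h^2(\rho+\chi_k\|w\|)\qquad(1\le k\le6).$$

A repeated sign $\chi_k=\chi_{k+1}$ forces $R_{k+1}=0$, so no three consecutive signs agree. Among $\chi_1,\dots,\chi_5$ there is therefore a pair $(\chi_k,\chi_{k+1})=(-1,+1)$. Subtracting the two equations gives $R_{k+2}\ge2h^2\|w\|>0$. This forces $\chi_{k+2}=-1$, so $R_{k+2}\le h^2(\rho-\|w\|)$. Together these bounds give $\|w\|\le\rho/3$, which contradicts $\|w\|\ge\rho/2$. ∎
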